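\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\overline{#1}}

\begin{document}

\title{Sherrington-Kirkpatrick model near $T=T_c$ and near $T=0$:\\
finite expansions around the Replica Symmetric Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The free energy functional of the zero-field Sherrington-Kirkpatrick model is
expanded around the Replica Symmetric (RS) solution and truncated at an
arbitrary fixed order $K\ge4$. For small $\tau=T_c-T>0$, a Full Replica
Symmetry Broken solution with small overlap $Q(x)$ is proved to exist if and
only if $K\notin\{4,6,\ldots,24\}$. When it exists,
$Q(0)\sim C_K\tau^{p/3}$, where $C_K>0$ and $p$ is the least odd integer not
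smaller than $K$. In particular, near $T_c$ the fourth order function found by
Crisanti and De~Dominicis solves the derivative of the stationarity equation
but not the equation itself. As $T\to0$, every stationary point of Parisi form
with $|Q|\le1$ is proved to lie within $O(T^2)$ of the RS solution, in $L^2$
norm and in free energy. For even $K$ and small $T$ it equals the RS solution.
Thus no finite order corrects the RS ground state energy or the negative
zero temperature entropy.
\end{abstract}

\section{Introduction:}

The Sherrington-Kirkpatrick (SK) model \cite{SK} consists of $N$ Ising spins
with energy $-\sum_{i<j}J_{ij}\sigma_i\sigma_j$, the $J_{ij}$ being independent
centred Gaussians of variance $1/N$. There is no external field in this paper.
In the replica approach the free energy at temperature $T=1/\beta$ is a
stationary value, as $n\to0$, of
\begin{equation}\label{eq:replica}
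-n\beta f=\frac{n\beta^2}{4}-\frac{\beta^2}{4}\sum_{a\ne b}Q_{ab}^2
+\ln\operatorname{Tr}_\sigma\exp\Bigl(\frac{\beta^2}{2}\sum_{a\ne b}
Q_{ab}\sigma_a\sigma_b\Bigr).
\end{equation}
Below $T_c=1$ there is a Replica Symmetric (RS) stationary point $Q_{ab}=q>0$.
It is unstable \cite{AT}, and its free energy behaves at low temperature as
\begin{equation}\label{eq:fSK}
f_{\rm SK}=-\sqrt{2/\pi}+\frac{T}{2\pi}+o(T).
\end{equation}
The entropy is thus negative. The ground state energy is $-0.7979$, while the
numerical value for the model is $-0.7632$ \cite{CR}.

The correct solution is described by Parisi's nondecreasing function $Q(x)$
\cite{P79,Guerra,Tal}. Auffinger and Chen \cite{AC} proved that $Q(0)=0$. Full
Replica Symmetry Breaking (FRSB), with a continuous nonconstant $Q$, was proved
by Zhou \cite{Zhou} near $T_c$ and by Lopatto \cite{Lop} for all $0<T<T_c$.

Polynomial approximations of \eqref{eq:replica} are useful because they keep
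the matrix structure of $Q_{ab}$. Most of them expand around $Q_{ab}=0$
\cite{P79,BM}. Crisanti and De~Dominicis \cite{CD,CD2} proposed to expand in
$Q_{ab}-q$. At fourth order they reported a FRSB solution for
$0.549\ldots\le T\le1$, with $Q(0)\sim\frac{56}{3}\tau^3$, where $\tau=1-T$.
They suggested that infinitely many terms are probably needed both to restore
$Q(0)=0$ and to describe very low temperatures. We know of no analysis beyond
fourth order.

Here we determine what can be gained at any fixed order $K\ge4$, at the two
ends of the low temperature phase.

Near $T_c$ the truncation acts like a squared external field $\eta_K\tau^p$,
where $p=K$ for odd $K$ and $p=K+1$ for even $K$. We compute $\eta_K$ and show
that it never vanishes. If it is positive, a FRSB solution with small $Q$
exists, and $Q(0)$ is of order $\tau^{p/3}$. If it is negative, no stationary
point with small $Q$ is stable. The negative case occurs exactly for
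$K=4,6,\ldots,24$. For $K=4$ this corrects \cite{CD}, where only derivatives of
the stationarity equation were imposed.

Near $T=0$ we prove that all stationary points of Parisi form with $|Q|\le1$
have the free energy \eqref{eq:fSK}. At every order, therefore, the error in
the ground state energy is the full error of the RS solution.

Section~\ref{sec:exp} constructs the truncated functional.
Section~\ref{sec:stat} treats its stationarity equation near $T_c$, and
Section~\ref{sec:low} treats low temperatures. Section~\ref{sec:disc} discusses
the results. Two longer steps are given in the appendices.

\section{Expansion of the free energy functional to order $K$:}
\label{sec:exp}

A \emph{profile} is a bounded nondecreasing function $Q$ on $[0,1]$, continuous
at $0$ and $1$. We put
\[
r=\beta^2Q,\qquad \rho=\beta^2q,\qquad \delta=r-\rho,\qquad
m_j=\int_0^1\delta^j\dd x .
\]
Let $x(s)$ be the distribution function of $r$, and let $S$ be the support of
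this distribution, with end points $s_-=r(0)$ and $s_+=r(1)$. We write
$\theta(y)=\tanh y$. An overbar is the average over a centred Gaussian $y$ of
variance $\rho$, so the RS equation is $T^2\rho=q=\av{\theta^2}$. Constants in
$O(\cdot)$ and $\lesssim$ may depend on $K$.

For $r\ge0$, the limit $n\to0$ of \eqref{eq:replica} is the Parisi functional
\[
-\beta f=\ln2+\frac{\beta^2}{4}+\frac{T^2}{4}\int_0^1r^2\dd x+W[r],
\qquad W[r]=\phi(0,0),
\]
where $\phi(s,y)$ solves
\begin{equation}\label{eq:pde}
\partial_s\phi+\tfrac12\bigl[\phi''+x(s)\phi'^2\bigr]=0,\qquad
\phi=\ln\cosh y-\tfrac{s}{2}\quad(s\ge s_+).
\end{equation}
We use the following standard facts \cite{AC,JT}. The function $u=\phi'$
increases in $y$ from $-1$ to $1$. All its $y$-derivatives are bounded,
uniformly over bounded sets of profiles. Finally, $\phi$ and its
$y$-derivatives depend continuously on $x(\cdot)$ in $L^1$, uniformly in $y$.

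Replace $r$ by $\rho+t\delta$, which is positive for small $t>0$, and label the
time $\rho+t(s-\rho)$ by $s$. Then
\begin{equation}\label{eq:u}
\partial_su+\tfrac t2\bigl[u''+x(s)(u^2)'\bigr]=0,\qquad
u=\theta\quad(s\ge s_+).
\end{equation}
Iterating the integral form of these equations gives an asymptotic expansion
$W[\rho+t\delta]\sim\sum_nt^nW_n[\delta]$ to all orders. The term $W_n$ is the
sum of the connected diagrams with $n$ lines in \cite{CD}. The linear terms
cancel by the RS equation, and the functional of order $K$ is
\begin{equation}\label{eq:fK}
-\beta f_K=-\beta f_{\rm SK}+\frac{T^2}{4}m_2+\sum_{n=2}^KW_n[\delta].
\end{equation}

From now on we read \eqref{eq:u} as an equation for a formal power series in
$t$. The coefficient of $t^j$ in $u$ is an odd polynomial in $\theta$, built
from $j$-fold iterated integrals of the functions $1$ and $x(s)$. It therefore
makes sense for any measurable $x$ such that
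\begin{equation}\label{eq:class}
|x|\le1,\qquad x(s)=0\quad(s<s_-),\qquad x(s)=1\quad(s\ge s_+).
\end{equation}
For such $x$ we define the moments by the formula valid for profiles,
\begin{equation}\label{eq:mj}
m_j=d^{\,j}-j\int_{s_-}^{s_+}x(s)(s-\rho)^{j-1}\dd s,\qquad d=s_+-\rho .
\end{equation}

\subsection{The gradient}

Let $L_s=\frac12\partial_y^2+x(s)u\,\partial_y$. Given a series $F(y)$, solve
$\partial_{s'}G+tL_{s'}G=0$ backwards from $G(s)=F$, and put
\[
\langle F\rangle_s=\av{e^{t(s'-\rho)\partial_y^2/2}\,G(s')},\qquad
s'\le\min(s,s_-).
\]
This does not depend on $s'$. It is the expansion of the usual average over
local fields, and it obeys
\begin{equation}\label{eq:ito}
\partial_s\langle F\rangle_s=\langle\partial_sF+tL_sF\rangle_s .
\end{equation}
Write $\langle u^2\rangle_s=\sum_jt^j\gamma_j(s)$. To first order, a variation
$\Delta x$ changes $\phi$ by the solution of
$(\partial_s+tL_s)\Delta\phi=-\frac t2u^2\Delta x$. Hence, by \eqref{eq:ito},
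\begin{equation}\label{eq:grad}
\Delta W_n=\frac12\int\gamma_{n-1}(s)\,\Delta x(s)\dd s
=-\frac12\int_0^1\gamma_{n-1}(r(x))\,\Delta r(x)\dd x
\end{equation}
to first order. The gradient of \eqref{eq:fK} is thus $-\frac12D(r(x))$, where
\[
D(s)=\sum_{j=0}^{K-1}\gamma_j(s)-T^2s .
\]

A profile is \emph{stationary} if $D=0$ on $S$. This is the condition
$\partial f_K/\partial Q_{ab}=0$; break points of steps need not be optimized.
A stationary profile is \emph{stable} if $D'\le0$ on $S$. This is the Replicon
condition. It reduces to that of \cite{AT} at $Q=q$, and the Parisi solution
satisfies it for the exact functional \cite[Theorem 5]{AC}.

A \emph{FRSB solution} is a continuous nonconstant stationary profile. Its
support is an interval, so $D'=0$ there and it is stable.

\section{Stationarity equation near $T_c$:}
\label{sec:stat}

Throughout this section $\tau=1-T>0$ and
$\varepsilon=\max(\rho,|s_-|,|s_+|)$ are small. Estimates in terms of
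$\varepsilon$ also hold if it is replaced by a small upper bound. From
$\av{\theta^2}=\rho-2\rho^2+\frac{17}3\rho^3+O(\rho^4)$ we have
\begin{equation}\label{eq:q}
\rho=\tau+O(\tau^2),\qquad q=\tau+\tfrac13\tau^2+O(\tau^3).
\end{equation}

\subsection{Reduction to two scalar equations}

As for the exact functional \cite{Sommers,CR,AC}, \eqref{eq:u} and
\eqref{eq:ito} give
\begin{align*}
\partial_s\langle u^2\rangle&=t\langle u'^2\rangle,&
\partial_s\langle u'^2\rangle&=t\langle u''^2-2xu'^3\rangle,\\
\partial_s\langle u''^2\rangle&=t\langle u'''^2-6xu'u''^2\rangle,&
\partial_s\langle u'^3\rangle&=3t\langle u'u''^2-xu'^4\rangle .
\end{align*}
Let $A(s)$ and $B(s)$ be the sums of the coefficients of $t^0,\ldots,t^{K-3}$
in $\langle u''^2\rangle_s$ and $\langle u'^3\rangle_s$. For
$|s|\le\varepsilon$, the coefficient of $t^j$ in each average is
$O(\varepsilon^j)$. Since $K\ge4$, $\theta'(0)=1$, $\theta''(0)=0$ and
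$\theta'''(0)=-2$, we get
\[
A=O(\varepsilon),\quad A'=4+O(\varepsilon),\quad B=1+O(\varepsilon),\quad
B'=O(1).
\]
Put $X=A/(2B)$. For any $x$ as in \eqref{eq:class}, almost everywhere on
$[-\varepsilon,\varepsilon]$,
\begin{equation}\label{eq:D2}
D''=2B\,(X-x),\qquad X=O(\varepsilon),\qquad X'=2+O(\varepsilon).
\end{equation}

We call $x$ an \emph{arc} if $s_-<s_+$ and $x=X$ on $[s_-,s_+)$. An arc is the
distribution function of a profile exactly when $X(s_-)\ge0$. That profile is
continuous, and has an initial plateau of length $X(s_-)$.

\begin{lemma}\label{lem:arc}
For small $\varepsilon$, every stable stationary profile is an arc.
\end{lemma}

\begin{proof}
Suppose that $(s_1,s_2)$ is a gap of $S$. There $x$ is constant, so by
\eqref{eq:D2} the function $D'$ first decreases strictly and then increases
strictly, one of the two parts possibly being empty. Since $D'\le0$ at both
ends, $D'<0$ inside. This contradicts $D(s_1)=D(s_2)=0$. (Gaps are excluded
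from the same four conditions in \cite{Zhou}, for the exact functional.)

Suppose that $S=\{s\}$. Then $D(s)+T^2s$ is the Taylor polynomial of
$\av{\theta^2}$ in its variance, so
\[
D(s)=-\bigl(2\rho+O(\rho^2)\bigr)(s-\rho)-\bigl(2+O(\varepsilon)\bigr)(s-\rho)^2 .
\]
Hence $s=\rho$ or $s=O(\rho^2)$. In the first case
$D'(s)=\av{\theta'^2}-T^2=\frac43\rho^2+O(\rho^3)$. In the second,
$D'(s)=1-T^2+O(\rho^2)$. Both are positive, contrary to stability.

Thus $S$ is a nontrivial interval, on which $D''=0$.
\end{proof}

For $s\le s_-$ the function $D$ is a polynomial, which we now compute. Put
$v=e^{t(s-\rho)\partial_y^2/2}u$. The Leibniz rule gives
\[
U:=e^{t(s-\rho)\partial_y^2/2}(u^2)
=\sum_{n\ge0}\frac{t^n(s-\rho)^n}{n!}\,(v^{(n)})^2,
\]
and \eqref{eq:u} becomes
\begin{equation}\label{eq:v}
v(s)=e^{td\,\partial_y^2/2}\theta+\frac t2\int_s^{s_+}x(s')\,U'(s')\dd s' .
\end{equation}
For $s\le s_-$, $v$ equals a fixed series $\sum_jt^jw_j$. Each $w_j$ is an odd
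polynomial in $\theta$ with coefficients $O(\varepsilon^j)$. Using
$\theta''=-(\theta^2)'$ and \eqref{eq:mj}, we find
\begin{equation}\label{eq:w1}
w_0=\theta,\qquad w_1=-\tfrac12m_1(\theta^2)' .
\end{equation}
Since $\langle u^2\rangle_s=\av U$ for $s\le s_-$, we have
$D(s)=\Pi(s)-T^2s$ there, with
\begin{equation}\label{eq:Pi}
\Pi(s)=\sum_{i+j+n\le K-1}\frac{(s-\rho)^n}{n!}\,\av{w_i^{(n)}w_j^{(n)}} .
\end{equation}
The function $D$ is $C^1$, and for an arc it is affine on $[s_-,s_+]$. It
vanishes there if and only if
\begin{equation}\label{eq:F}
F_1:=\Pi'(s_-)-T^2=0,\qquad F_2:=\Pi(s_-)-s_-\Pi'(s_-)=0 .
\end{equation}

\subsection{The field induced by the truncation}

For polynomials $g,h$ in $\theta$ and $l\ge1$, put
$\Lambda_l(g,h)=\sum_{n<l}(-\rho)^n\av{g^{(n)}h^{(n)}}/n!$. Then
\begin{equation}\label{eq:Pie}
\Pi^{(e)}(0)=\sum_{i+j<K-e}\Lambda_{K-e-i-j}\bigl(w_i^{(e)},w_j^{(e)}\bigr).
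\end{equation}
Let $y_1,y_2$ be centred Gaussians of variance $\rho$ and covariance $c$. The
$n$-th derivative in $c$ of $\E\,g(y_1)h(y_2)$ is
$\E\,g^{(n)}(y_1)h^{(n)}(y_2)$. Taylor's formula from $c=\rho$ to $c=0$ gives
\begin{equation}\label{eq:taylor}
\Lambda_l(g,h)=\av g\;\av h+\frac{(-1)^{l-1}}{(l-1)!}\int_0^\rho c^{\,l-1}\,
\E\,g^{(l)}(y_1)h^{(l)}(y_2)\dd c .
\end{equation}
Let $g,h$ be odd. Then $\av g=\av h=0$. The expectation is
$g^{(l)}(0)h^{(l)}(0)+O(\rho)$ for odd $l$, and
$c\,g^{(l+1)}(0)h^{(l+1)}(0)+O(\rho^2)$ for even $l$. Therefore
\begin{equation}\label{eq:Lam}
\Lambda_l(g,h)=
\begin{cases}
\dfrac{\rho^l}{l!}\,g^{(l)}(0)h^{(l)}(0)+O(\rho^{l+1}),& l\text{ odd},\\[8pt]
-\dfrac{l\,\rho^{l+1}}{(l+1)!}\,g^{(l+1)}(0)h^{(l+1)}(0)+O(\rho^{l+2}),
& l\text{ even}.
\end{cases}
\end{equation}
The error terms are bilinear in $g$ and $h$.

In particular $\Pi(0)=O(\varepsilon^K)$ and $\Pi''(0)=O(\varepsilon^{K-2})$.
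From \eqref{eq:taylor},
$\Pi'(0)=(\av{w_0'}+\av{w_1'}+\av{w_2'})^2+O(\varepsilon^3)$. From
\eqref{eq:Pi}, $\Pi'''=4+O(\varepsilon)$ on $[-\varepsilon,\varepsilon]$.
Expanding around $s=0$, we obtain
\begin{align}
2B(s_-)X(s_-)&=\Pi''(s_-)=\Pi''(0)+\bigl(4+O(\varepsilon)\bigr)s_-,
\label{eq:X0}\\
F_1&=\bigl(1-q-m_1+\av{w_2'}\bigr)^2-T^2
+O\bigl(\varepsilon|m_1|+\varepsilon^3+s_-^2\bigr),\label{eq:F1}\\
F_2&=\Pi(0)-\bigl(\tfrac43+O(\varepsilon)\bigr)s_-^3
+O(\varepsilon^{K-2}s_-^2).\label{eq:F2}
\end{align}
Thus $\Pi(0)$ plays the part of $h^2$ in Parisi's relation
$Q(0)\propto h^{2/3}$ for a weak field $h$ \cite{P80}.

Let $\kappa_l=|\theta^{(l)}(0)|$, so that
$\kappa_1,\kappa_3,\kappa_5,\ldots=1,2,16,\ldots$ are the tangent numbers. For
odd $K$ put $p=K$ and $\eta_K=\kappa_K^2/K!$. For even $K$ put $p=K+1$ and
\begin{equation}\label{eq:eta}
\eta_K=-\frac{K\kappa_{K+1}^2}{(K+1)!}
+\sum_{\substack{j<K\\ j\text{ odd}}}
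\frac{2c_j\,\kappa_{K-j}}{(K-j)!\,(j+1)!}
\sum_{a\text{ odd}}\binom{K+1-j}{a}\kappa_{j-1+a}\,\kappa_{K-a},
\end{equation}
where $c_1=\frac13$ and $c_j=1$ for $j\ge3$. For example,
\[
\eta_4=-\tfrac{128}{15}+\tfrac{16}{9}+\tfrac23=-\tfrac{274}{45},\qquad
\eta_5=\tfrac{32}{15}.
\]

\begin{lemma}\label{lem:field}
Uniformly over arcs with $s_-=O(\tau^{4/3})$ and $d=(\frac23+b)\tau^2$, with
$b$ bounded, as $\tau\to0$,
\[
m_1=\bigl(b-\tfrac13+o(1)\bigr)\tau^2,\quad
F_1=\bigl(-2b+o(1)\bigr)\tau^2,\quad
\Pi(0)=\bigl(\eta_K+O(|b|)+o(1)\bigr)\tau^p .
\]
Every arc with small $\varepsilon$, $F_1=0$ and $s_-=O(\varepsilon^{4/3})$ is
of this kind, with $b=o(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:D2} and \eqref{eq:X0}, $x(s)=2s+O(\tau^2)$ on $[s_-,s_+)$. Then
\eqref{eq:mj} gives
\[
m_1=d-\tau^2+o(\tau^2),\qquad
m_j=\frac{2(-1)^j}{j+1}\tau^{j+1}+o(\tau^{j+1})\quad(j\ge2).
\]
In \eqref{eq:v} both $x$ and the length of the interval are $O(\tau)$, while
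$d=O(\tau^2)$. So the coefficient of $t^j$ in $v$ is $O(\tau^{j+1})$ for
$j\ge1$. The coefficient of $t^{j-1}$ in $U$ is therefore
$(s-\rho)^{j-1}(\theta^{(j-1)})^2/(j-1)!+O(\tau^j)$. Inserting this in
\eqref{eq:v} for $j\ge2$, and using \eqref{eq:w1} for $j=1$, we get
\begin{equation}\label{eq:wj}
w_j=-\frac{m_j}{2\,j!}\bigl[(\theta^{(j-1)})^2\bigr]'+O(\tau^{j+2}).
\end{equation}
In particular $w_2=O(\tau^3)$, and \eqref{eq:F1} and \eqref{eq:q} give the
formula for $F_1$.

Now apply \eqref{eq:Lam} to \eqref{eq:Pie} with $e=0$. For odd $K$, all terms
except $\Lambda_K(\theta,\theta)$ are $O(\tau^{K+1})$, which gives the claim.
For even $K$, the terms with $i,j\ge1$ are $O(\tau^{K+2})$. So are those in
which one index is zero and the other is positive and even. Hence
\[
\Pi(0)=-\frac{K\kappa_{K+1}^2}{(K+1)!}\rho^{K+1}
+2\sum_{\substack{j<K\\ j\text{ odd}}}\frac{\rho^{K-j}}{(K-j)!}\,
\theta^{(K-j)}(0)\,w_j^{(K-j)}(0)+O(\tau^{K+2}).
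\]
Insert \eqref{eq:wj} and use the Leibniz rule. For odd $a$, the product
$\theta^{(K-j)}\theta^{(j-1+a)}\theta^{(K-a)}$ at $y=0$ has sign
$(-1)^{K-2}=1$; for even $a$ it vanishes. This gives \eqref{eq:eta}. The factor
$c_1$ and the error $O(|b|)$ come from $m_1$.

For the last assertion, \eqref{eq:F1} gives
$m_1=\tau-q+O(\varepsilon^2)=O(\varepsilon^2)$. Then $d=O(\varepsilon^2)$ by
\eqref{eq:mj} and \eqref{eq:D2}. It follows that
$\varepsilon\le\rho+O(\varepsilon^{4/3})$, so $\varepsilon\le2\rho$. The first
part now applies, and $F_1=0$ gives $b=o(1)$.
\end{proof}

For even $K$ the first term of \eqref{eq:eta} is negative and all the others
are positive. Appendix~\ref{app:sign} decides which part is larger.

\begin{lemma}\label{lem:sign}
$\eta_K<0$ for $K=4,6,\ldots,24$, and $\eta_K>0$ for every other $K\ge4$.
\end{lemma}

\subsection{Solution of the Stationarity equation}

\begin{theorem}\label{thm:Tc}
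For each $K\ge4$ there are $\varepsilon_K,\tau_K>0$ such that the following
holds for $0<\tau<\tau_K$ and profiles with $\sup|Q|\le\varepsilon_K$.
\begin{enumerate}
\item[(i)] If $K\in\{4,6,\ldots,24\}$, no stationary profile is stable. In
particular there is no FRSB solution.
\item[(ii)] For every other $K$ a FRSB solution exists. Every stable stationary
profile is a FRSB solution and satisfies, as $\tau\to0$,
\[
Q(0)\sim\bigl(\tfrac34\eta_K\bigr)^{1/3}\tau^{p/3},\qquad
Q(1)=\tau+\tau^2+o(\tau^2).
\]
It has an initial plateau of length $(2+o(1))\,Q(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s_*=(\frac34\eta_K\tau^p)^{1/3}$, the real cube root. Since $K-2>p/3$ for
all $K\ge4$, we have $\tau^{K-2}=o(|s_*|)$.

A stable stationary profile is an arc with $F_1=F_2=0$, by
Lemma~\ref{lem:arc}. Equation \eqref{eq:F2} gives
$|s_-|^3\lesssim\varepsilon^4+\varepsilon^2s_-^2$, so
$s_-=O(\varepsilon^{4/3})$. By Lemma~\ref{lem:field}, $\varepsilon=O(\tau)$,
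$d\sim\frac23\tau^2$ and $\Pi(0)\sim\eta_K\tau^p$. Then \eqref{eq:F2} gives
$s_-\sim s_*$, and \eqref{eq:X0} gives $x(s_-)\sim2s_*$.

A distribution function is nonnegative, so this is impossible if $\eta_K<0$.
With Lemma~\ref{lem:sign} this proves (i). It also proves the asymptotics in
(ii), because $Q(0)=T^2s_-$ and $Q(1)=q+T^2d$.

It remains to prove existence when $\eta_K>0$. Fix a small $b_0>0$ and let the
end points vary in the rectangle
\[
\tfrac12s_*\le s_-\le2s_*,\qquad s_+=\rho+(\tfrac23+b)\tau^2,\quad |b|\le b_0 .
\]
For $g$ in the unit ball of $C[-2\tau,2\tau]$, put $x=g$ on $[s_-,s_+)$, extend
it by \eqref{eq:class}, and compute $X$. The coefficients of $t^0$ in $A$ and
$B$ do not depend on $x$. All the others contain at least one integration over
an interval of length $O(\tau)$. So $g\mapsto X$ maps the ball into itself with
Lipschitz constant $O(\tau)$, and depends continuously on $s_\pm$. Its fixed
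point is an arc, and $F_1,F_2$ are continuous functions on the rectangle.

By Lemma~\ref{lem:field}, $F_1$ has opposite signs on the sides $b=\pm b_0$. By
the same lemma and \eqref{eq:F2},
\[
\tau^{-p}F_2=\eta_K\bigl[1-(s_-/s_*)^3\bigr]+O(b_0)+o(1),
\]
which has opposite signs on the other two sides. The Poincar\'e-Miranda theorem
gives a common zero. At this zero $X(s_-)>0$ by \eqref{eq:X0}, so the arc is a
FRSB solution.
\end{proof}

At fifth order, for example, $Q(0)\sim(8/5)^{1/3}\tau^{5/3}$.

\subsection{The fourth order}

The function constructed in \cite{CD} is continuous, has no initial plateau,
and vanishes at $T_c$. Its constants are fixed by the first and second
derivatives of the stationarity equation. In our notation it satisfies $F_1=0$
and $X(s_-)=0$, and no parameter is left for the equation $F_2=0$.

\begin{corollary}\label{cor:four}
Let $K=4$. For small $\varepsilon$, a continuous nonconstant profile with no
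initial plateau and with $D'=0$ on $S$ satisfies, as $\tau\to0$,
\[
Q(0)\sim\tfrac{56}{3}\tau^3,\qquad D(s)\sim-\tfrac{274}{45}\tau^5\quad(s\in S).
\]
In particular it is not stationary.
\end{corollary}

\begin{proof}
The profile is an arc with $F_1=0$ and $X(s_-)=0$. By \eqref{eq:X0},
$s_-=O(\varepsilon^2)$, so Lemma~\ref{lem:field} applies with $b=o(1)$. Since
$w_1'''(0)=8m_1$, equations \eqref{eq:Pie} and \eqref{eq:Lam} give
\[
\Pi''(0)=\Lambda_2(\theta'',\theta'')+2\Lambda_1(\theta'',w_1'')
=-\tfrac{256}{3}\rho^3-32\rho m_1+O(\tau^4)\sim-\tfrac{224}{3}\tau^3 .
\]
Hence $s_-\sim\frac{56}{3}\tau^3$. On $S$ we have $D=F_2\sim\eta_4\tau^5$.
\end{proof}

The coefficient $56/3$ is the one reported in \cite{CD}. The residual can also
be checked from the quartic functional printed there.\footnote{The coefficient
$E$ of \cite{CD} should contain $(1-\theta^2)^3$ in place of
$(1-\theta^2)^2$. For the profiles considered here this changes $D$ only by
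$O(\tau^7)$.} Expanding its coefficients in $\rho$ gives
\[
\Pi(0)=-\tfrac{128}{15}\rho^5-\tfrac{16}{3}\rho^3m_1-\tfrac43\rho\,m_3+O(\tau^6),
\]
and $m_1\sim-\tau^2/3$, $m_3\sim-\tau^4/2$ lead again to $-274/45$.

\section{Stationarity equation near $T=0$:}
\label{sec:low}

At low temperature $\delta$ can be as large as $\beta^2$, so the terms of
\eqref{eq:fK} cannot be ordered by size. We control them by writing them as
moments of a single positive measure.

\subsection{Spectral representation of the expansion}

The following lemma is proved in Appendix~\ref{app:spec}. Here $\rho>0$ is
arbitrary, and $\omega=k^2/2$.

\begin{lemma}\label{lem:spec}
For every bounded nondecreasing $\delta$ there are probability measures
$\pi_k$ on $[\omega\delta(0),\infty)$, $k>0$, not depending on $\rho$, with the
following property. If
\[
\nu(\mathrm{d}k,\mathrm{d}\lambda)
=\frac{e^{-\omega\rho}\dd k}{k\sinh(\pi k/2)}\,\pi_k(\mathrm{d}\lambda),
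\]
then for all $a\ge0$, $b\in\mathbb R$ and $n\ge2$,
\begin{equation}\label{eq:spec}
W_n[a\delta+b]=\frac{(-1)^{n-1}}{n!}\int(a\lambda+b\omega)^n\dd\nu ,
\end{equation}
and the integral converges absolutely.
\end{lemma}

As $T\to0$ we have $\rho\sim\beta^2$. Hence, for $n\ge1$ and any fixed
integrable $g$,
\begin{equation}\label{eq:omega}
\int\omega^n\dd\nu\lesssim T^{2n-1},\qquad
\av g=\frac{T}{\sqrt{2\pi}}\int g(y)\dd y+o(T).
\end{equation}
Put $V=m_2-m_1^2$, $\tilde\delta=\delta-m_1$ and
$\tilde\lambda=\lambda-m_1\omega$.

\begin{lemma}\label{lem:mom}
We have $\int\tilde\lambda^2\dd\nu=\frac12\av{\theta'^2}\,V$ and
$\int\omega\tilde\lambda\dd\nu=0$. For small $T$, uniformly in $\delta$,
\[
\int\lambda^2\dd\nu\gtrsim TV,\qquad
\int\lambda^2e^{\omega\rho/2}\dd\nu\lesssim TV+T^3m_1^2,\qquad
\int\tilde\lambda^3\dd\nu\gtrsim TV^{3/2}.
\]
\end{lemma}

\begin{proof}
Homogeneity and \eqref{eq:grad} give
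$nW_n=-\frac12\int\gamma_{n-1}(r)\,\delta\dd x$. We read $\gamma_1$ and
$\gamma_2$ for $s\le s_-$ from \eqref{eq:Pi}, and continue them with
$\gamma_1''=0$ and $\gamma_2''=\av{\theta''^2}-2x\,\av{\theta'^3}$.

First, $\gamma_1=\av{\theta'^2}(s-\rho)-m_1\av{\theta(\theta^2)'}$. So $-2W_2$
equals $\frac12\av{\theta'^2}V$ plus a fixed multiple of $m_1^2$. Comparing
with \eqref{eq:spec} for $\tilde\delta+b$ gives the two identities. Thus
\[
\int\lambda^2\dd\nu=\tfrac12\av{\theta'^2}\,V+m_1^2\int\omega^2\dd\nu .
\]
With \eqref{eq:omega} this gives the first inequality. The same identity with
$\rho/2$ in place of $\rho$ gives the second.

For the third we may assume $m_1=0$. Then $w_1=0$, and
\[
\gamma_2(s)=\text{const}+\tfrac12\av{\theta''^2}(s-\rho)^2
-\av{\theta'^3}\int_0^1\bigl(s-r(x')\bigr)_+^2\dd x' .
\]
Let $J=\iint|\delta(x)-\delta(x')|^3\dd x\dd x'$. Symmetrizing in $x$ and $x'$,
\[
\iint\delta(x)\bigl(\delta(x)-\delta(x')\bigr)_+^2\dd x\dd x'
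=\tfrac14J+\tfrac12m_3 .
\]
Therefore
\[
\int\tilde\lambda^3\dd\nu=6W_3
=\tfrac14\av{\theta'^3}\,J+\tfrac12\bigl(\av{\theta'^3}-\av{\theta''^2}\bigr)m_3 .
\]
Since $\int\theta'^3\dd y=\int\theta''^2\dd y=\frac{16}{15}$, the last bracket
is $o(T)$. Jensen's inequality gives $|m_3|\le J$ and $J\ge(2V)^{3/2}$, which
completes the proof.
\end{proof}

\subsection{Collapse onto the Replica Symmetric Solution}

\begin{theorem}\label{thm:low}
For each $K\ge4$ there are $T_K,M_K>0$ such that, for $0<T<T_K$, every
stationary profile with $|Q|\le1$ satisfies
\[
\|Q-q\|_{L^2[0,1]}\le M_KT^2,\qquad |f_K-f_{\rm SK}|\le M_KT^2 .
\]
If $K$ is even, the only such profile is $Q=q$. If $K$ is odd, there is one
with two values for which $f_K-f_{\rm SK}\ge T^2/M_K$.
\end{theorem}

\begin{proof}
Let $P(\lambda)=\sum_{n=1}^{K-1}(-1)^{n-1}\lambda^n/n!$. At a stationary
profile, the derivatives of $f_K[a\delta+b]$ vanish at $(a,b)=(1,0)$. By
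\eqref{eq:spec} this reads
\begin{equation}\label{eq:two}
\tfrac12T^2m_2=\int\lambda P(\lambda)\dd\nu,\qquad
\tfrac12T^2m_1=\int\omega P(\lambda)\dd\nu .
\end{equation}
Put $I=\int(\lambda^2+|\lambda|^K)\dd\nu$. Since
$|P|\lesssim|\lambda|+|\lambda|^{K-1}$, the second equation, H\"older's
inequality and \eqref{eq:omega} give
\begin{equation}\label{eq:m1}
T^2|m_1|\lesssim T^{3/2}I^{1/2}+T^{2-1/K}I^{1-1/K}.
\end{equation}
We shall also use $|\delta|\le2\beta^2$.

\emph{Even $K$.} Here $P'$ is a Taylor polynomial of even degree of
$e^{-\lambda}$, so it is positive on the real line. Hence
$\lambda P(\lambda)\gtrsim\lambda^2+\lambda^K$, and \eqref{eq:two} gives
$I\lesssim T^2m_2$. By Lemma~\ref{lem:mom}, $V\lesssim Tm_2$. By \eqref{eq:m1}
and $m_2\le4\beta^4$,
\[
|m_1|\lesssim T^{1/2}m_2^{1/2}+T^{2-3/K}m_2^{1-1/K}\lesssim T^{1/K}m_2^{1/2}.
\]
Thus $m_2=V+m_1^2\lesssim T^{2/K}m_2$. For small $T$ this forces $m_2=0$.

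\emph{Odd $K$.} The leading term of $\lambda P(\lambda)$ is now
$-\lambda^K/(K-1)!$. For $\lambda\ge0$ we therefore have
$\lambda P(\lambda)+c\lambda^K\le C\lambda^2$ with constants $c,C>0$. On the
part of the support of $\nu$ where $\lambda<0$, we have
$|\lambda|\le\omega|\delta(0)|\le4\omega\rho$, so
$|\lambda|^{K-2}\lesssim e^{\omega\rho/2}$. In both cases
\[
\lambda P(\lambda)+c|\lambda|^K\lesssim\lambda^2e^{\omega\rho/2}.
\]
Integrating, and using \eqref{eq:two} and Lemma~\ref{lem:mom}, we get
$T^2m_2+I\lesssim TV+T^3m_1^2$. For small $T$ the last term is absorbed on the
left, and
\begin{equation}\label{eq:I}
T^2m_2+I\lesssim TV .
\end{equation}
Also
$\int|m_1\omega|^K\dd\nu\lesssim T^{2K-1}|m_1|^K\lesssim T^3m_1^2\lesssim TV$.
Using Lemma~\ref{lem:mom} again,
\[
TV^{3/2}\lesssim\int\tilde\lambda^3\dd\nu
\le\int\bigl(\tilde\lambda^2+|\tilde\lambda|^K\bigr)\dd\nu\lesssim TV .
\]
So $V\lesssim1$. Then $I\lesssim T$ by \eqref{eq:I}, and $|m_1|\lesssim1$ by
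\eqref{eq:m1}. Thus $m_2\lesssim1$, which is the bound on $Q-q=T^2\delta$.
Finally, \eqref{eq:fK} and \eqref{eq:spec} give
$\beta|f_K-f_{\rm SK}|\lesssim T^2m_2+I\lesssim T$.

\emph{Sharpness for odd $K$.} Let $\delta_*=\operatorname{sign}(x-\frac12)$,
and let $\nu$ be its measure. For $j\ge1$, $\gamma_j$ is the average of a
polynomial in $\theta$ that vanishes at $\theta=\pm1$, because each of its
terms contains a $y$-derivative. Hence $W_n[\delta_*]=O(T)$ for $n\ge2$. This
gives $\int|\lambda|^n\dd\nu=O(T)$ for even $n$, and by interpolation for all
$n\ge2$.

By Lemma~\ref{lem:mom}, $-W_2[\delta_*]\gtrsim T$. The same lemma and
H\"older's inequality give $\int|\lambda|^K\dd\nu\gtrsim T$. Since
$\lambda\ge-\omega$, the negative values contribute only $O(T^{2K-1})$, so
$W_K[\delta_*]\gtrsim T$.

Now expand \eqref{eq:spec} in $b$. The terms containing $b$ are $O(T^3)$ for
$n=2$, by Lemma~\ref{lem:mom}. For $n\ge3$ they are $O(T^{7/3})$, by H\"older's
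inequality and \eqref{eq:omega}. For bounded $a\ge0$ and $b$ we obtain
\[
\beta\bigl(f_{\rm SK}-f_K[a\delta_*+b]\bigr)
=\sum_{n=2}^Ka^nW_n[\delta_*]+\tfrac14T^2(a^2+b^2)+O(T^{7/3}).
\]
The sum vanishes at $a=0$, is at most $-cT$ at some fixed small $a$, and is
positive at some fixed large $a=a_0$. So the minimum of the left side over
$[0,a_0]\times[-1,1]$ is at most $-cT/2$, and is not attained at $a=0$ or
$a=a_0$. Comparison with $b=0$ shows that it is not attained at $b=\pm1$.

At the minimum both partial derivatives vanish. By \eqref{eq:grad}, $D$ then
vanishes at both points of $S$. Finally $|Q|\le1$, because $Q-q=O(T^2)$ and
$1-q=\av{\theta'}\gtrsim T$.
\end{proof}

\section{Discussion and Conclusions:}
\label{sec:disc}

The two failures have different causes. In the exact functional, spin reversal
symmetry makes the gradient vanish at zero overlap. Expanding around $Q=0$
preserves this order by order. Expanding around $q$ leaves the Taylor remainder
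\eqref{eq:taylor}. This remainder is very small, but $Q(0)$ responds to its
cube root, and the wrong sign would require a plateau of negative length.

At low temperature the expansion variable is $\beta^2(Q-q)$. By
Lemmas~\ref{lem:spec} and \ref{lem:mom}, the highest term cannot be balanced
by the others once this variable is large in $L^2$. The overlap therefore
cannot move away from $q$ by more than $O(T^2)$ in that norm.

For each fixed order $K\ge4$ the results are the following.
\begin{itemize}
\item Near $T_c$, a small FRSB solution exists exactly when $K$ is odd or
$K\ge26$. It never has $Q(0)=0$.
\item Near $T=0$, all stationary profiles with $|Q|\le1$ have the RS ground
state energy $-\sqrt{2/\pi}$ and the RS entropy $-1/(2\pi)$, in the sense of
\eqref{eq:fSK}. For even $K$ replica symmetry is not broken at all.
\end{itemize}
In this sense both expectations of \cite{CD} on the need for infinitely many
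terms are correct.

Our theorems say nothing about intermediate temperatures, and we have not
estimated the dependence of $\tau_K$ and $T_K$ on $K$. Theorem~\ref{thm:Tc}
does not cover branches that stay away from $Q=0$ at $T_c$. For odd $K$ we do
not know whether any of the low temperature stationary points is a FRSB
solution.

\appendix

\section{The sign of $\eta_K$}
\label{app:sign}

We prove Lemma~\ref{lem:sign}. Odd $K$ and $K=4$ are already settled, so let
$K\ge6$ be even. Let $R_K$ be the ratio of the sum in \eqref{eq:eta} to
$K\kappa_{K+1}^2/(K+1)!$. Then $\eta_K$ has the sign of $R_K-1$.

For odd $l$,
\[
\kappa_l=2\,l!\,(2/\pi)^{l+1}\sigma_{l+1},\qquad
\sigma_n=\sum_{i\text{ odd}}i^{-n}.
\]
The sequence $\sigma_n$ is decreasing, log-convex and larger than $1$. We have
$\sigma_2<1.2338$, $\sigma_4<1.0147$, $\sigma_6<1.0015$ and
$\sigma_{20}<1+10^{-9}$.

Put $n=K+1-j$ and $M=(K+j-1)/2$. Taking the coefficient of $z^n$ in
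$(1-z)^{-2j}-(1-z^2)^{-j}$ gives
\[
\sum_{a\text{ odd}}\binom na(j-1+a)!\,(K-a)!
=\frac{n!\,(j-1)!^2}{2}\left[\binom{2M+1}{2j-1}-\binom{M}{j-1}\right].
\]
Consequently
\[
R_K=\frac{\pi^2}{2K}\sum_{\substack{j<K\\ j\text{ odd}}}c_j\,b_j\,(1-e_j)\,z_j,
\]
where
\[
b_j=\frac{(K+j)!\,(j-1)!^2}{(K+1)!\,(j+1)!\,(2j-1)!},\qquad
e_j=\binom{M}{j-1}\Big/\binom{2M+1}{2j-1},
\]
and $z_j$ is a weighted mean over $a$ of
$\sigma_{K+1-j}\,\sigma_{j+a}\,\sigma_{K+1-a}/\sigma_{K+2}^2$. Monotonicity and
log-convexity give
\[
1\le z_j\le\sigma_{K+1-j}\,\sigma_{j+1}\,\sigma_K\le\sigma_2\sigma_K^2<1.24 .
\]
We have $c_1b_1=\frac16$ and $b_3=(K+2)(K+3)/720$. For fixed $j\ge3$, the ratio
$b_j/K$ increases with $K$. The following values of $b_j$ are rounded upwards.
\begin{center}\small
\begin{tabular}{c|ccccccccccc}
$j$&3&5&7&9&11&13&15&17&19&21&23\\\hline
$K=22$&0.834&0.929&0.707&0.401&0.181&0.068&0.022&0.007&0.002&0.001&\\
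$K=24$&0.975&1.257&1.095&0.706&0.359&0.151&0.055&0.017&0.005&0.002&0.001
\end{tabular}
\end{center}

\emph{The case $6\le K\le22$.} On this range
$(\frac16+b_3)/K=(K+5+126/K)/720$ is largest at $K=22$. So is $b_j/K$ for each
$j\ge5$. Hence
\[
R_K\le1.24\,\frac{\pi^2}{44}\bigl(\tfrac16+3.152\bigr)<0.93 .
\]

\emph{The case $K=24$.} We have $z_3,z_{21}<1.015$, and $z_j<1.002$ for
$5\le j\le19$. The sum is therefore at most
\[
1.24\bigl(\tfrac16+0.001\bigr)+1.015\times0.977+1.002\times3.645<4.853 .
\]
Since $48/\pi^2>4.863$, we get $R_{24}<1$.

\emph{The case $K\ge26$.} Keep only $j=3,5,7,9$. Vandermonde's identity gives
$\binom{2M+1}{2j-1}\ge\binom M{j-1}\binom{M+1}{j}$, so
$e_j\le1/\binom{15}{3}=1/455$. At $K=26$ the four numbers $b_j$ exceed $1.127$,
$1.664$, $1.646$ and $1.195$. Hence
\[
R_K\ge\frac{\pi^2}{52}\times\frac{454}{455}\times5.632>1.06 .
\]
This completes the proof.

\section{Spectral representation: details}
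\label{app:spec}

We prove Lemma~\ref{lem:spec} with Ruelle's probability cascades
\cite{Ruelle}. Their invariance under independent random shifts is well known;
see \cite{Arguin,Pan}. We use in addition that the Brownian version of this
evolution is reversible.

Put $\delta^\circ=\delta-\delta(0)$. Suppose first that it is a step function,
with jumps $\Delta_1,\ldots,\Delta_R$ at $0<x_1<\cdots<x_R<1$. Take a tree of
depth $R$. The children of each vertex of depth $l-1$ carry the points $\zeta$
of an independent Poisson process of intensity $e^{-x_l\zeta}\dd\zeta$. The
weight of a leaf is the exponential of the sum of the $\zeta$ along its path.
The total weight $Z(\zeta)$ is almost surely finite, and $v_\alpha$ denotes the
normalized weight of the leaf $\alpha$.

Give each vertex of depth $l$ an independent centred Gaussian $g$ of variance
$t\Delta_l$, and let $Y_\alpha$ be the sum of these along the path to $\alpha$.
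For a Lipschitz function $F$, the quantity
$\E\ln\sum_\alpha v_\alpha e^{F(y+Y_\alpha)}$ is the solution at time zero of
the differential equation \eqref{eq:pde} for the profile $t\delta^\circ$, with
datum $F$ at time $t\delta^\circ(1)$ \cite[Theorem 2.9]{Pan}.

Put $Z_\pm=\sum_\alpha v_\alpha e^{\pm Y_\alpha}$ and
$\xi_t=\frac12\ln(Z_+/Z_-)$. Then
\[
\sum_\alpha v_\alpha\cosh(y+Y_\alpha)=\sqrt{Z_+Z_-}\,\cosh(y+\xi_t),\qquad
\E\ln Z_\pm=\frac t2\sum_lx_l\Delta_l .
\]
For the profile $t\delta^\circ$ this gives
\begin{equation}\label{eq:xi}
\phi(0,y)=\E\ln\cosh(y+\xi_t)-\frac t2\int_0^1\delta^\circ\dd x .
\end{equation}
The variable $\xi_t$ is symmetric; let $\chi_k(t)=\E\,e^{ik\xi_t}$. Adding a
constant $c\ge0$ to the profile amounts to averaging over a Gaussian $y$ of
variance $c$ and subtracting $c/2$. From
\[
\ln\cosh y=\int_0^\infty\frac{1-\cos ky}{k\sinh(\pi k/2)}\dd k
\]
we therefore obtain
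\begin{equation}\label{eq:Wchi}
W[c+t\delta^\circ]=\int_0^\infty\frac{1-e^{-\omega c}\chi_k(t)}{k\sinh(\pi k/2)}
\dd k-\frac12\int_0^1(c+t\delta^\circ)\dd x .
\end{equation}

\emph{Reversibility.} At depth $l$ put
$\zeta^\pm=\zeta\pm g-\frac12x_l\Delta_lt$. By a change of variables, the pairs
$(\zeta^-,\zeta^+)$ form a Poisson process of intensity
\[
e^{-x_l\zeta^-}p_t(\zeta^-,\zeta^+)\dd\zeta^-\dd\zeta^+ ,
\]
where $p_t$ is the transition density of a Brownian motion with drift
$-2x_l\Delta_l$ and variance $4\Delta_l$ per unit time. This intensity is
symmetric in $\zeta^-$ and $\zeta^+$, because $g$ is symmetric.

Let all points of a cascade move independently by these Brownian motions. The
symmetry shows that the evolution is stationary and reversible. Let $H_t$ be
the value of $\frac12\ln Z$ at time $t$. Since
$\xi_t=\frac12\ln Z(\zeta^+)-\frac12\ln Z(\zeta^-)$, it has the law of
$H_t-H_0$.

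Let $\psi_t$ be the conditional expectation of $e^{ikH_t}$ given the initial
configuration. Given the configuration at time $t$, those at times $0$ and
$t+t'$ are independent, and are distributed as its forward evolutions for the
times $t$ and $t'$. Hence
\[
\chi_k(t+t')=\E\,\psi_t^*\,\psi_{t'},
\]
so $\chi_k(t+t')$ is a positive semidefinite kernel.

\emph{General profiles.} By \eqref{eq:xi}, the characteristic function of the
probability density $\frac12\phi''(0,y)$ is $\chi_k(t)$ times that of
$\frac12\theta'(y)$, which never vanishes. We take this as the definition of
$\chi_k(t)$ for general $\delta$. By the continuity properties of $\phi$, it is
continuous in $(k,t)$, and it is the pointwise limit of the functions obtained
from uniform step approximations of $\delta$. So $|\chi_k|\le1$, and the kernel
remains positive semidefinite.

For step profiles, the Gaussian Poincar\'e inequality at fixed weights gives
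$\E\,\xi_t^2\le t\delta^\circ(1)$. Hence
$0\le1-\chi_k(t)\le\omega t\delta^\circ(1)$, and \eqref{eq:Wchi} passes to the
limit by dominated convergence.

A bounded continuous function $\chi$ on $[0,\infty)$ for which $\chi(t+t')$ is
positive semidefinite is the Laplace transform of a positive measure on
$[0,\infty)$ \cite{Widder}. Thus $\chi_k(t)$ is the mean of $e^{-t\mu}$ under a
probability law on $\mu\ge0$, which is weakly continuous in $k$. Let $\pi_k$ be
the law of $\lambda=\omega\delta(0)+\mu$. For small $t\ge0$, \eqref{eq:Wchi}
becomes
\begin{equation}\label{eq:lap}
W[\rho+t(a\delta+b)]-W[\rho]
=\int\bigl(1-e^{-t(a\lambda+b\omega)}\bigr)\dd\nu-\frac t2(am_1+b).
\end{equation}

\emph{Moments.} Taking $a=1$ and $b=-\delta(0)$ shows that
$\int(1-e^{-t\mu})\dd\nu$ has an asymptotic expansion to all orders at $t=0$.
Its $n$-th finite difference at $0$ with step $t$ is
$\pm\int(1-e^{-t\mu})^n\dd\nu$, which is therefore $O(t^n)$. By Fatou's lemma,
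$\int\mu^n\dd\nu<\infty$ for all $n\ge1$.

The Cauchy-Schwarz inequality on $k\ge1$ then gives
$\int(\mu+\omega)^ne^{\omega\rho/4}\dd\nu<\infty$. For small $t$ we have
$e^{-t(a\lambda+b\omega)}\le e^{\omega\rho/4}$. We may thus expand
\eqref{eq:lap} under the integral sign to any order, and this gives
\eqref{eq:spec}.

\begin{thebibliography}{99}

\bibitem{SK} D. Sherrington and S. Kirkpatrick 1975
{\it Phys. Rev. Lett.} {\bf 35} 1792

\bibitem{AT} J.R.L. de Almeida and D.J. Thouless 1978
{\it J. Phys.} A {\bf 11} 983

\bibitem{CR} A. Crisanti and T. Rizzo 2002
{\it Phys. Rev.} E {\bf 65} 046137

\bibitem{P79} G. Parisi 1979 {\it Phys. Rev. Lett.} {\bf 43} 1754

\bibitem{Guerra} F. Guerra 2003 {\it Commun. Math. Phys.} {\bf 233} 1

\bibitem{Tal} M. Talagrand 2006 {\it Ann. Math.} {\bf 163} 221

\bibitem{AC} A. Auffinger and W.-K. Chen 2015
{\it Probab. Theory Relat. Fields} {\bf 161} 817; arXiv:1303.3573

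\bibitem{Zhou} Y. Zhou 2025 {\it Existence of full replica symmetry breaking
for the Sherrington-Kirkpatrick model at low temperature}, arXiv:2504.00269

\bibitem{Lop} P. Lopatto 2026 {\it Full replica symmetry breaking in the
Sherrington-Kirkpatrick model}, arXiv:2607.11756

\bibitem{BM} A.J. Bray and M.A. Moore 1979 {\it J. Phys.} C {\bf 12} 79

\bibitem{CD} A. Crisanti and C. De Dominicis 2010
{\it J. Phys.} A {\bf 43} 055002; arXiv:0910.4091

\bibitem{CD2} A. Crisanti and C. De Dominicis 2011
{\it The Sherrington-Kirkpatrick model near $T_c$ and near $T=0$},
arXiv:1108.1034

\bibitem{JT} A. Jagannath and I. Tobasco 2016
{\it Proc. Amer. Math. Soc.} {\bf 144} 3135

\bibitem{Sommers} H.-J. Sommers 1985 {\it J. Physique Lett.} {\bf 46} L779

\bibitem{P80} G. Parisi 1980 {\it J. Phys.} A {\bf 13} 1887

\bibitem{Ruelle} D. Ruelle 1987 {\it Commun. Math. Phys.} {\bf 108} 225

\bibitem{Arguin} L.-P. Arguin 2006 {\it Spin glass computations and Ruelle's
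probability cascades}, arXiv:math-ph/0608045

\bibitem{Pan} D. Panchenko {\it The Sherrington-Kirkpatrick Model}
(Springer, 2013)

\bibitem{Widder} D.V. Widder {\it The Laplace Transform}, Chapter VI
(Princeton University Press, 1941)

\end{thebibliography}
\end{document}
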